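Claude

*Autonomous unpublished manuscript*

*Statistics*

# Rates of convergence for the deconvolution of locally supersmooth densities

**Abstract.** The known pointwise rates of deconvolution for a supersmooth density (exponent $r$) and a supersmooth noise (exponent $s$) require smoothness on the whole line. We ask whether they survive when the density is supersmooth only near the point of estimation. They do if and only if $r\le 1/2$ or $\max(r,s)<1$. For all $r,s>0$, the minimax risk is given, up to powers of $\ln n$, by an extremal problem for subharmonic functions. Its asymptotic solution yields new rates, with exact leading constants in the exponents.

**Résumé. Vitesses de déconvolution pour des densités localement superrégulières.** Les vitesses ponctuelles du cas doublement superrégulier subsistent sous une hypothèse locale si et seulement si $r\le 1/2$ ou $\max(r,s)<1$. Nous déterminons les vitesses qui les remplacent dans les autres cas.

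## Version française abrégée

À partir de $Y_i=X_i+\varepsilon_i$, $1\le i\le n$, on veut estimer en $0$ la densité $g$ des $X_i$. Le bruit est superrégulier d'exposant $s$. On sait seulement que $g$ coïncide sur $]-d,d[$ avec une densité superrégulière d'exposant $r$.

Le théorème 3.1 remplace l'équation d'équilibre entre biais et variance par un problème d'obstacle pour des fonctions sous-harmoniques. Le théorème 3.2 caractérise les couples $(r,s)$ pour lesquels la vitesse globale est conservée et calcule la perte pour les autres. Par exemple, si le bruit suit la loi $N(0,\sigma^2)$ et si $r>1$, le risque minimax vaut $\exp[-(2d/\sigma+o(1))\sqrt{\ln n}]$.

## 1. Introduction

We observe
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all the variables on the right are independent. The $X_i$ have an unknown density $g$ and the $\varepsilon_i$ have a known density $f_\varepsilon$. We want to estimate $g$ at one point, which we take to be $0$.

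Write $h^*(u)=\int e^{iux}h(x)dx$ and $\langle u\rangle=(1+u^2)^{1/2}$. Throughout, $a,b,r,s,L>0$ and $\gamma,\delta\in\mathbb R$. We make two assumptions on the noise.

**N1.** For some $k_0,k_1>0$ and all $u$,
$$k_0\langle u\rangle^{-\gamma}e^{-b|u|^s}\le|f_\varepsilon^*(u)|\le k_1\langle u\rangle^{-\gamma}e^{-b|u|^s}.$$

**N2.** $f_\varepsilon^*$ is $C^1$ on $\mathbb R\setminus\{0\}$, and $|u\,(f_\varepsilon^*)'(u)|\le k_2\langle u\rangle^{\gamma_1}e^{-b|u|^s}$ for some $k_2,\gamma_1$.

Assumption N2 is a variant of a condition in [2] and is needed only for lower bounds. All stable laws satisfy both assumptions. The usual supersmooth class is
$$\mathcal A=\Big\{g\text{ probability density}:\ \int|g^*(u)|^2\langle u\rangle^{2\delta}e^{2a|u|^r}du\le L\Big\}.$$

For densities of finite smoothness, such noise leads to logarithmic rates [3,7]. Faster rates on supersmooth classes were obtained in [14,2,5], and in [1,13] for linear functionals. Lacour [12] made them explicit for all $r,s>0$.

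Membership of $\mathcal A$ is a global property. One kink, however far from $0$, excludes $g$ from the class. Is this restriction really needed to estimate $g(0)$? To answer, we fix $d>0$ and study
$$\mathcal A^d=\{g\text{ probability density}:\ g=g_0\text{ on }(-d,d)\text{ for some }g_0\in\mathcal A\},$$
$$R_n=\inf_{\hat g}\sup_{g\in\mathcal A^d}\mathbb E|\hat g-g(0)|^2 .$$

To our knowledge this risk has not been studied. The closest work concerns the recovery of piecewise smooth functions from exact Fourier coefficients. There, Tadmor and Tanner [15,16] obtain exponential accuracy with filters adapted to the distance to the nearest singularity. In models without convolution, Ibragimov [9] studied analytic and entire functions on a bounded interval. Here we give matching upper and lower bounds on the exponents of $R_n$ for all $r,s>0$.

## 2. Estimators and preliminary results

### 2.1. Estimators

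Let $K^*$ be real and even, with $K^*/f_\varepsilon^*\in L^1\cap L^2$, and let $K$ be its inverse Fourier transform. We use the kernel estimator
$$\hat g_K=\frac1{2\pi n}\sum_{j=1}^n\int e^{iuY_j}\frac{K^*(u)}{f_\varepsilon^*(u)}\,du .$$

**Proposition 2.1.** *Under N1, $\sup_{g\in\mathcal A^d}\mathbb E|\hat g_K-g(0)|^2\le C(I_1+I_2+I_3)$, where $C$ does not depend on $K$ or $n$, and*
$$I_1=\int|1-K^*|^2\langle u\rangle^{-2\delta}e^{-2a|u|^r}du,\qquad I_2=\sup_{|x|\ge d}K(x)^2,\qquad I_3=\frac1n\int|K^*|^2\langle u\rangle^{2\gamma}e^{2b|u|^s}du .$$

*Proof.* The bias equals $\frac1{2\pi}\int(K^*-1)g_0^*+\int K(g-g_0)$. The first term is at most $C\sqrt{I_1}$ in absolute value by the Cauchy–Schwarz inequality, and the second is at most $2\sqrt{I_2}$. The density of $Y_1$ is bounded by $\|f_\varepsilon\|_\infty<\infty$, so Plancherel's formula bounds the variance by $CI_3$. ∎

For the kernel $K(x)=\sin(Tx)/(\pi x)$ used in [2,12], the term $I_2$ does not tend to $0$. Other kernels are therefore required.

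### 2.2. Rates of convergence

On the global class $\mathcal A$, that kernel attains the pointwise rate [2,12]
$$\rho_n=\min_{T\ge1}\Big\{T^{1-r-2\delta}e^{-2aT^r}+\min(1,T^{1-s})\,\frac{T^{1-s+2\gamma}}{n}e^{2bT^s}\Big\}.\tag{1}$$

| $r<s$ | $r=s$ | $r>s$ |
|---|---|---|
| $\ln\rho_n\sim-2a\left(\frac{\ln n}{2b}\right)^{r/s}$ | $\ln\rho_n\sim-\frac a{a+b}\ln n$ | $\ln(n\rho_n)\sim2b\left(\frac{\ln n}{2a}\right)^{s/r}$ |

*Table 1. Leading terms of the rates on $\mathcal A$.*

It is useful to rewrite (1). Put
$$\ell=\tfrac12\ln n,\qquad T_0=(\ell/b)^{1/s},\qquad \psi_n(u)=\min\{a|u|^r,\ (\ell-b|u|^s)_+\}.$$
The function $\psi_n$ vanishes outside $(-T_0,T_0)$. Its maximum is $m_n=aT_*^r$, where $aT_*^r+bT_*^s=\ell$. Up to powers of $\ell$, both terms of (1) equal $e^{-2m_n}$ at $T=T_*$. The first is at least that large for $T\le T_*$, and the second for $T\ge T_*$. Hence
$$\ln\rho_n=-2m_n+O(\ln\ln n).\tag{2}$$

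## 3. Results

Let $\mathcal V_d$ be the set of subharmonic functions $v$ on $\mathbb C$ such that $v(z)-d|\operatorname{Im}z|$ is bounded above. Define
$$M_d(\psi)=\sup\{v(t):\ t\in\mathbb R,\ v\in\mathcal V_d,\ v\le\psi\text{ on }\mathbb R\}.$$
On the local class, this quantity replaces $\max\psi_n$ in (2).

**Theorem 3.1.** *Under N1 and N2, for all $r,s,d>0$,*
$$\ln R_n=-2M_d(\psi_n)+O(\ln\ln n),$$
*and the upper bound is attained by an estimator $\hat g_K$. The same holds if $\mathcal A^d$ is intersected with any Sobolev ball $\{\int|g^*|^2\langle u\rangle^{2\beta}du\le L'\}$, $\beta,L'>0$.*

In the next statement, AGM denotes the arithmetic–geometric mean.

**Theorem 3.2.** *Assume N1 and N2. Then $R_n=O(\rho_n)$ if and only if $r\le1/2$ or $\max(r,s)<1$. Otherwise $R_n/\rho_n$ grows faster than every power of $\ln n$, as follows.*

- *If $1/2<r<1$ and $s\ge1$, then*
$$\ln\frac{R_n}{\rho_n}\sim2ra^2w_d\Big(\frac{\ln n}{2b}\Big)^{(2r-1)/s},\qquad w_d=\begin{cases}\dfrac{2}{b(e^{\pi d/b}-1)},&s=1,\\[2mm] \dfrac2{\pi d},&s>1.\end{cases}$$

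- *If $r\ge1$ and $s<1$, then*
$$\ln(nR_n)\sim2b\,t_n^s,\qquad t_n=\begin{cases}\dfrac{\ln n}{2a}\,\mathrm{AGM}\Big(1,\coth\dfrac{\pi d}{2a}\Big),&r=1,\\[2mm] \dfrac{r}{2d(r-1)}\,\dfrac{\ln n}{\ln\ln n},&r>1.\end{cases}$$

- *If $r\ge1$ and $s\ge1$, then*
$$\ln R_n\sim-2\kappa\Big(\frac{\ln n}{2b}\Big)^{1/s},\qquad \kappa=\begin{cases}d,&r>1,\ s>1,\\[1mm] \dfrac{2b}\pi\arcsin\Big(\tanh\dfrac{\pi d}{2b}\Big),&r>1,\ s=1.\end{cases}$$
*For $r=1$, the constant $\kappa$ is given by formula (10) below. It satisfies $0<\kappa<a$ if $s>1$, and $0<\kappa<ab/(a+b)$ if $s=1$.*

For $N(0,\sigma^2)$ noise and any $r>1$, we obtain
$$R_n=\exp\big[-(2d/\sigma+o(1))\sqrt{\ln n}\big].$$
The polynomial rate of the case $r=2$ and the almost parametric rates of the case $r>2$ are thus global effects. Locally, to leading order, one does no better than on the global class with $(r,a)=(1,d)$.

For Cauchy noise of scale $b$ and any $r>1$, the rate $n^{-1+o(1)}$ becomes
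$$R_n=n^{-\frac2\pi\arcsin\tanh(\pi d/2b)+o(1)} .$$

By Theorem 3.1, no finite amount of global smoothness reduces these losses. Our estimators depend on $d$ and on the parameters of the class, and we do not study adaptation.

## 4. Proofs

We take $n$ large. The letters $c,C$ denote positive constants independent of $n$, and $A\preceq B$ means $A\le\ell^CB$. We write $\operatorname{sinc}z=(\sin z)/z$ and use $\star$ for convolution. We call $v$ *admissible* if $v\in\mathcal V_d$ and $v\le\psi_n$ on $\mathbb R$. Put $M=M_d(\psi_n)$, so that $0\le M\le m_n\le\ell$.

Two of our tools are classical. Subharmonic minorants are used to build entire functions in the theory of Beurling–Malliavin multipliers; see [11], and [4] for the use of Hörmander's theorem in that setting. The duality between least favourable pairs and linear estimators goes back to Donoho and Liu [6].

We use the maximum principle in the following form. Consider a domain whose complement contains a half-line. A subharmonic function on it that is bounded above, and has nonpositive upper limit at each finite boundary point, is nonpositive. In particular, if $v$ is admissible and $Z$ is a standard Cauchy variable,
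$$v(x+iy)\le d|y|+\mathbb E\,\psi_n(x+yZ).\tag{3}$$

Let $\nu=\min(r,s,1/2)$ and $\tau=\ell^{-C_0}$. We choose $C_0\ge1$ so large that, for $u,u'\in[-T_0-1,T_0+1]$, the increments of $a|u|^r$ and $b|u|^s$ are at most $(|u-u'|/\tau)^\nu$. The same bound then holds for $\psi_n$ on $\mathbb R$. By (3), every admissible $v$ satisfies
$$v(z)\le\psi_n(u)+C\qquad(u\in\mathbb R,\ |z-u|\le2\tau).\tag{4}$$

### 4.1. Proof of Theorem 3.1: upper bound

Since $g(0)$ is bounded on $\mathcal A^d$, we may assume $M>1$. Choose an admissible $v$ and a real $t$ with $\mu:=v(t)>M-1$. Then $|t|\le T_0$. The function
$$\varphi(z)=(1-\tau)\Big(\max_{|z'|\le\tau}v(z+z')-\mu\Big)$$
belongs to $\mathcal V_{(1-\tau)d}$ and is nonnegative for $|z-t|\le\tau$. By (4) and $\tau\mu\le1$, we have $\varphi(z)\le\psi_n(u)-\mu+C$ for real $u$ and $|z-u|\le\tau$.

Hörmander's theorem [8, Theorem 4.4.2] states that, for $\varphi$ subharmonic on $\mathbb C$ and $f\in L^2(e^{-\varphi})$, the equation $\bar\partial\xi=f$ has a solution with
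$$\int_{\mathbb C}|\xi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|f|^2e^{-\varphi}.$$
Let $\chi$ be a smooth cutoff supported in $|z-t|\le\tau$, equal to $1$ on $|z-t|\le\tau/2$, with $|\bar\partial\chi|\le C/\tau$. Apply the theorem to $f=\bar\partial\chi/(z-t)$. Then $F=\chi-(z-t)\xi$ is entire, $F(t)=1$, and
$$\int_{\mathbb C}|F|^2e^{-\varphi}(1+|z|^2)^{-3}\preceq1 .$$
By the mean value inequality on discs of radius $\tau$, $F$ has exponential type at most $(1-\tau)d/2$, and $|F(u)|^2\preceq\langle u\rangle^6e^{\psi_n(u)-\mu}$ on $\mathbb R$.

Set
$$G_0(z)=F(z)\overline{F(\bar z)}\operatorname{sinc}^{10}\big(\tau d(z-t)/10\big),\qquad G(z)=G_0(z)+G_0(-z).$$
Then $G$ is even and entire of type at most $d$, with
$$G(t)\ge1,\qquad 0\le G(u)\preceq\langle u\rangle^{-4}e^{\psi_n(u)-\mu}\quad(u\in\mathbb R).$$
Bernstein's inequality $\|G'\|_\infty\le d\|G\|_\infty$ shows that $G\ge1/2$ on an interval of length $1/d$. Hence $c_G:=\int_0^\infty xG(x)dx\ge c$.

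The function $\Phi(u)=1-c_G^{-1}\int_0^uxG(x)dx$ is even and entire of type at most $d$. Integrating the bound on $G$ over $[0,|u|]$ and over $[|u|,\infty)$ gives
$$|1-\Phi(u)|\preceq e^{a|u|^r-\mu},\qquad 0\le\Phi(u)\preceq\langle u\rangle^{-2}e^{(\ell-b|u|^s)_+-\mu}.\tag{5}$$

Take $K^*=\Phi\mathbf 1_{[-T_0,T_0]}$. By the Paley–Wiener theorem, the inverse Fourier transform of $\Phi$ vanishes for $|x|\ge d$. Thus $\sqrt{I_2}\le\int_{|u|>T_0}\Phi\preceq e^{-\mu}$. From (5) and $n=e^{2\ell}$ we also get $I_3\preceq e^{-2\mu}$ and $I_1\preceq e^{-2\mu}+e^{-2aT_0^r}$. Since $\mu\le aT_0^r$, Proposition 2.1 gives $R_n\preceq e^{-2M}$.

### 4.2. Proof of Theorem 3.1: lower bound

We work in the intersection of $\mathcal A^d$ with the Sobolev ball. Fix an integer $q\ge\max(1,\beta,|\delta|,|\gamma|,|\gamma_1|)$. Define norms $N_1,N_2,N_3$ by
$$N_i(h)^2=\sum_{j=0}^2\int|(h^*)^{(j)}(u)|^2\langle u\rangle^{2q}e^{2\phi_i(u)}du,\qquad \phi_1=a|u|^r,\quad\phi_2=0,\quad\phi_3=\ell-b|u|^s .$$
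Let $\mathcal S$ be the real Schwartz space. Among its elements of integral zero, let $E_1$ consist of those whose Fourier transform has compact support, and $E_2$ of those that vanish on $(-d,d)$. Put
$$\omega=\sup\{h_1(0):\ h_1\in E_1,\ h_2\in E_2,\ N_1(h_1)+N_2(h_2)+N_3(h_1+h_2)\le1\}.$$

**Step 1: $R_n\ge c\omega^2$.** Let
$$p(x)=\frac\eta{2\pi}\big[\operatorname{sinc}^2(\eta x)+\operatorname{sinc}^2(\eta x+\pi/2)\big].$$
This is a density with $p\ge c\langle x\rangle^{-2}$, and $|p^*|\le\mathbf 1_{[-2\eta,2\eta]}$. For a small fixed $\eta$, it satisfies the two smoothness constraints with $L/4$ and $L'/4$.

Take $h_1,h_2$ as in the definition of $\omega$, and let $h=h_1+h_2$. Fourier inversion gives $\langle x\rangle^2|h_i(x)|\le CN_2(h_i)\le C$. For a small constant $c_0$, we therefore have $p\pm c_0h_1\in\mathcal A$. Likewise, $g_\pm=p\pm c_0h\ge p/2$ are densities that lie in $\mathcal A^d$ and in the Sobolev ball.

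Since $g_-\star f_\varepsilon\ge c\langle y\rangle^{-2}$,
$$\chi^2(g_+\star f_\varepsilon,g_-\star f_\varepsilon)\le C\int\langle y\rangle^2(h\star f_\varepsilon)^2\le C\int\big(|h^*f_\varepsilon^*|^2+|(h^*f_\varepsilon^*)'|^2\big)\le\frac CnN_3(h)^2 .$$
The last inequality follows from N1 and N2. Near the origin we also use $h^*(0)=0$, which gives $|h^*(u)/u|\le\sup_{[-1,1]}|(h^*)'|\le Ce^{-\ell}N_3(h)$ for $|u|\le1$.

The $\chi^2$ divergence between the two sample laws is thus bounded. The two-point method [17, Theorem 2.2] yields $R_n\ge c\,h_1(0)^2$, which proves the step.

**Step 2: $e^{-M}\preceq\omega$.** The linear form $(h_1,h_2,h_1+h_2)\mapsto h_1(0)$ has norm $\omega$ on a subspace of $E_1\times\mathcal S\times\mathcal S$, normed by $N_1+N_2+N_3$. By the Hahn–Banach theorem, there are linear forms $\Lambda_i$ on the three factors such that $|\Lambda_i|\le\omega N_i$ and
$$h_1(0)=\Lambda_1(h_1)+\Lambda_2(h_2)+\Lambda_3(h_1+h_2)\qquad(h_1\in E_1,\ h_2\in E_2).$$

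The tempered distribution $\Lambda=\Lambda_2+\Lambda_3$ vanishes on $E_2$, so it equals a single constant on $\{|x|>d\}$. On functions of integral zero, it therefore acts as a distribution supported in $[-d,d]$. For $h\in E_1$ we have $\Lambda(h)-h(0)=\Lambda_2(h)-\Lambda_1(h)$. Hence
$$|\Lambda(h)-h(0)|\le C\omega N_1(h),\qquad|\Lambda(h)|\le C\omega\big(N_2(h)+N_3(h)\big).\tag{6}$$
These bounds extend to $h\in E_1+iE_1$, because the weights are even.

Fix $h_0\in\mathcal S$ with $h_0(0)=1$ and $h_0^*$ supported in $[-1,1]$. Set
$$e_u(x)=\frac{\partial}{\partial x}\big[x\,h_0(\tau x)e^{iux}\big],\qquad\Psi(u)=\Lambda(e_u).$$
Both $e_u$ and $\partial_ue_u$ lie in $E_1+iE_1$, with values $1$ and $0$ at $x=0$. In particular $\Psi$ is the Fourier transform of a distribution supported in $[-d,d]$, so it is entire of type at most $d$.

The Fourier transforms of $e_u$ and $\partial_ue_u$ are supported in $[-u-\tau,-u+\tau]$. By the choice of $\tau$, both functions satisfy
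$$N_1\preceq e^{a|u|^r}\quad(|u|\le T_0),\qquad N_2+N_3\preceq\langle u\rangle^{q+1}e^{(\ell-b|u|^s)_+}\quad(u\in\mathbb R).$$
So (6) gives
$$|\Psi(0)-1|+|\Psi(T_0)|\preceq\omega,\qquad|\Psi'(u)|\preceq\omega\langle u\rangle^{q+1}e^{\psi_n(u)}\quad(u\in\mathbb R).$$

If $|\Psi(0)-1|+|\Psi(T_0)|>1/2$, then $1\preceq\omega$ and we are done. Otherwise $|\Psi'(t)|\ge1/(2T_0)$ for some $t\in[0,T_0]$. The function
$$H(z)=\Psi'(z)\operatorname{sinc}^{q+1}\big(\tau d(z-t)/(q+1)\big)$$
has type at most $(1+\tau)d$, and $|H|\le\ell^{C_1}\omega e^{\psi_n}$ on $\mathbb R$ for some constant $C_1$. Being bounded on $\mathbb R$, it satisfies $|H(z)|\le e^{(1+\tau)d|\operatorname{Im}z|}\sup_{\mathbb R}|H|$. Thus
$$v=(1+\tau)^{-1}\ln\big(|H|/(\ell^{C_1}\omega)\big)$$
is admissible. The inequality $v(t)\le M$ gives $1/(2T_0)\le\ell^{C_1}\omega e^{(1+\tau)M}$. As $\tau M\le1$, this proves Step 2 and Theorem 3.1. ∎

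### 4.3. Proof of Theorem 3.2: the cases without loss

We use Ingham's product [10]. Given $\theta\in(0,1)$ and $\eta>0$, choose $\theta'\in(\theta,1)$ and put
$$\Pi(z)=\prod_{j\ge1}\operatorname{sinc}^2(cj^{-1/\theta'}z),\qquad\text{where }2c\sum_{j\ge1}j^{-1/\theta'}=\eta .$$
For real $u$, the factors with $cj^{-1/\theta'}|u|\ge e$ are at most $e^{-2}$. Hence
$$\Pi(0)=1,\qquad|\Pi(z)|\le e^{\eta|\operatorname{Im}z|},\qquad0\le\Pi(u)\le Ce^{-|u|^\theta}\quad(u\in\mathbb R).\tag{7}$$

Let $T$ attain the minimum in (1). Then $T\to\infty$, since $\rho_n\to0$. Denote by $J_1(u)$ and $J_3(u)$ the weights in the integrals $I_1$ and $I_3$. We use the standard bounds
$$\int_{|u|>T}J_1\le CT^{1-r-2\delta}e^{-2aT^r},\qquad\int_{|u|\le T}J_3\le CT^{1-s+2\gamma}e^{2bT^s}.$$

- **Case $\max(r,s)<1$.** Take $\theta>\max(r,s)$, $\eta=d$ and $K^*=(\Pi\star\mathbf 1_{[-T,T]})/\int\Pi$. Then $I_2=0$ by the Paley–Wiener theorem. Subadditivity of $|u|^r$ and $|u|^s$ gives $J_i(u+u')\le CJ_i(u)e^{|u'|^\theta/2}$. By Jensen's inequality and (7), $I_1\le C\int_{|u|>T}J_1$ and $nI_3\le C\int_{|u|\le T}J_3$. Thus $R_n=O(\rho_n)$.

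- **Case $r\le1/2$, $s\ge1$.** Take $j=\lceil2aT^r\rceil$, $\Delta=ej/d$ and
$$K(x)=\frac{\sin((T-2\Delta)x)}{\pi x}\operatorname{sinc}^j(ex/d).$$
Then $\mathbf 1_{\{|u|<T-3\Delta\}}\le K^*\le\mathbf 1_{\{|u|\le T-\Delta\}}$ and $I_2\le Ce^{-4aT^r}$. Since $T^r-(T-3\Delta)^r=O(T^{2r-1})=O(1)$, the sum $I_1+I_2$ is at most a constant times the first term of (1). Since $(T-\Delta)^s\le T^s-\Delta$, the term $I_3$ is negligible with respect to the second. Thus $R_n=O(\rho_n)$.

### 4.4. Extremal functions

For the other cases we need explicit elements of $\mathcal V_d$. Let $\Theta$ be holomorphic on the upper half-plane, with the following properties:

- $\operatorname{Re}\Theta>0$;
- $\Theta$ is continuous up to $\mathbb R$, except at finitely many points $x_j$ where it is $O(|z-x_j|^{-1/2})$;
- near infinity, $\Theta=d+c_1/z+\cdots$ with real coefficients.

Put $V(z)=\operatorname{Im}\int_0^z\Theta$, extended by $V(\bar z)=V(z)$. Then $V$ is continuous, $V-d|\operatorname{Im}z|$ is bounded, and $V'=\operatorname{Im}\Theta$ on $\mathbb R$.

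Since $\partial_yV=\operatorname{Re}\Theta>0$, the function $V(x+i(|y|+\epsilon))$ is, near the axis, the maximum of the two harmonic functions $V(x+i(\epsilon\pm y))$. Letting $\epsilon\downarrow0$ shows that $V\in\mathcal V_d$. By reflection, $V$ is harmonic across the open intervals where $\operatorname{Re}\Theta=0$, which we call its *gaps*. The maximum principle gives
$$v\in\mathcal V_d\ \text{ and }\ v\le V\text{ on }\mathbb R\text{ outside the gaps}\quad\Longrightarrow\quad v\le V\text{ on }\mathbb C.\tag{8}$$
These properties are preserved by adding constants, by real translations and by dilations $V\mapsto tV(\cdot/t)$.

For $0<c<\infty$ define, with principal branches,
$$\lambda(c,d)=\tanh\frac{\pi d}{2c},\qquad A_{c,d}(\zeta)=\frac{2c}\pi\operatorname{artanh}\big(\lambda(c,d)\zeta\big).$$
Also set $\lambda(\infty,d)=0$ and $A_{\infty,d}(\zeta)=d\,\zeta$. The function $A_{c,d}$ has positive real part on the right half-plane cut along $[1/\lambda,\infty)$, and $A_{c,d}(1)=d$. It is imaginary on the imaginary axis and real on $(0,1/\lambda)$. Its imaginary part is $\pm c$ on the two sides of the cut.

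When $s\ge1$, we write $\bar b=b$ if $s=1$ and $\bar b=\infty$ if $s>1$.

**The function $S_d$.** Take $\Theta=A_{\bar b,d}(\sqrt{z/(z-1)})$ and $\lambda=\lambda(\bar b,d)$. The gap is $(0,1)$.

If $s=1$, then $V'=-\frac{2b}\pi\arctan(\lambda\sqrt{u/(1-u)})$ on the gap, $V'=-b$ on $(1,(1-\lambda^2)^{-1})$, and $V'=0$ elsewhere. The total decrease of $V$ is
$$\frac{b\lambda}{1+\lambda}+\frac{b\lambda^2}{1-\lambda^2}=\frac{b\lambda}{1-\lambda^2}.$$
If $s>1$, then $V'=-d\sqrt{u/(1-u)}$ on the gap and $V'=0$ elsewhere. The total decrease is $\pi d/2$.

Let $S_d$ be the dilation of $V$ whose total decrease is $1$. It vanishes on $(-\infty,0]$ and is negative and nonincreasing on $(0,\infty)$. It is concave until it reaches $-1$, which happens at $1/(b\lambda)=w_d+1/b$ if $s=1$, and at $w_d$ if $s>1$. Hence
$$1+S_d(u)\le\Gamma(u-w_d),\quad\text{with equality outside the gap},\tag{9}$$
where $\Gamma(x)=\min(1,(1-bx)_+)$ if $s=1$ and $\Gamma(x)=\mathbf 1_{\{x<0\}}$ if $s>1$.

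**The functions $U$ and $D$.** For $0\le\alpha<1$, let
$$Q(z)=\frac{z^2-1}{z^2-\alpha^2},\qquad\varsigma(u)=\sqrt{\frac{1-u^2}{u^2-\alpha^2}}\quad(\alpha<u<1).$$
The map $Q$ sends the first and second quadrants into the upper and lower half-planes, and the positive imaginary axis into $(1,\alpha^{-2})$. The next two choices of $\Theta$ are therefore allowed. They give even functions with gaps $\pm(\alpha,1)$.

First take $\alpha=\lambda(a,d_1)$ and $\Theta=A_{a,d_1}(\sqrt Q)$. This gives $U\in\mathcal V_{d_1}$ with
$$U'=a\ \text{ on }(0,\alpha),\qquad U'=\tfrac{2a}\pi\arctan(\alpha\varsigma)\ \text{ on }(\alpha,1),\qquad U'=0\ \text{ on }(1,\infty).$$
Solving $\alpha\varsigma(u)=\tan\vartheta$ for $u$ and using Gauss's formula for the AGM, we find
$$U(1)=\frac{2a}\pi\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{\cos^2\vartheta+\alpha^{-2}\sin^2\vartheta}}=\frac a{\mathrm{AGM}(1,1/\alpha)} .$$

Next take any $\alpha\in[0,1)$, $\lambda=\lambda(\bar b,d_2)$ and $\Theta=A_{\bar b,d_2}(1/\sqrt Q)$. This gives $D\in\mathcal V_{d_2}$. Put $u_1=\sqrt{(1-\lambda^2\alpha^2)/(1-\lambda^2)}$, which equals $1$ if $s>1$. Then $D'=0$ on $(0,\alpha)\cup(u_1,\infty)$ and $D'=-b$ on $(1,u_1)$. On $(\alpha,1)$,
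$$D'=-\tfrac{2b}\pi\arctan(\lambda/\varsigma)\quad(s=1),\qquad D'=-d_2/\varsigma\quad(s>1).$$
When $\alpha=0$, $\Theta$ is regular at $0$ and the gap of $D$ is the whole interval $(-1,1)$.

**The function $B$.** Put $B(z)=\operatorname{Im}\int_1^z\sqrt{1-\zeta^{-2}}\,d\zeta$, extended by symmetry. The same construction applies, except that $B(z)=\ln|z|+O(1)$ near $0$. Thus $B\in\mathcal V_1$. It is even, negative and increasing on $(0,1)$, zero on $[1,\infty)$, and harmonic across $\pm(0,1)$.

### 4.5. Proof of Theorem 3.2: the cases with a loss

By Theorem 3.1 and (2), it suffices to evaluate $M$ and to check that $(m_n-M)/\ln\ell\to\infty$. Below, $\eta>0$ is small and fixed, and it tends to $0$ after $n\to\infty$.

**• Case $1/2<r<1$, $s\ge1$.** Write $m=m_n$. Here $T_*\sim T_0$ and $m=o(T_0)$. Let $T'=T_*$ if $s=1$ and $T'=T_0$ if $s>1$. Since $m=b(T_0^s-T_*^s)$, we have $T'=T_*+o(m)$. Moreover,
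$$\psi_n(u)\le m\,\Gamma\Big(\frac{u-T'}m\Big)\quad(u\in\mathbb R),\qquad\psi_n(u)\ge m\,\Gamma\Big(\frac{u-T_*}m\Big)\quad(u\ge T_*).$$

Let $v$ be admissible. By (8) and (9), $v(u)\le m+mS_d(w_d+(u-T')/m)$. Hence $v\le(1-c)m$ to the right of $t'=T'-(w_d-\eta)m$, where $c$ depends on $\eta$. On $[0,t']$ we have $v\le a(t')^r$, and $a(t')^r\sim m$. Since $v(-z)$ is also admissible, it follows that $M\le a(t')^r$.

Conversely, (7) with $\theta>r$ provides $P=\ln|\Pi|-C\in\mathcal V_\eta$ with $P(u)\le-a|u|^r$. Put $t=T_*-w_{d-\eta}m$ and
$$v(z)=at^r+P(z-t)+mS_{d-\eta}\big((z-t)/m\big)\in\mathcal V_d .$$
We have $v(u)\le a(t^r-|u-t|^r)$. This is at most $0$ for $u\le0$, and at most $au^r$ for $0\le u\le T_*$. For $u\ge T_*$, (9) gives $v(u)\le m\Gamma((u-T_*)/m)$. So $v$ is admissible and $M\ge v(t)=at^r-C$.

Expanding $(t')^r$ and $t^r$ around $T_*$, we obtain $m_n-M\sim ra^2w_dT_0^{2r-1}$.

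**• Case $r\ge1$, $s<1$.** We first prove two facts.

(i) Every admissible $v$ satisfies $v(u)\le\ell-ct_n$ for $|u|\le(1-\eta)t_n$, where $c$ depends on $\eta$.

(ii) There is $V\in\mathcal V_d$ with $V\le\min(a|u|^r,\ell)$ on $\mathbb R$ and $V((1+\eta)t_n)=\ell$.

If $r=1$, take $d_1=d$ and $V=t_nU(\cdot/t_n)$. Since $t_nU(1)=\ell$, we have $V\le\min(a|u|,\ell)$, with equality outside the gaps. This is (ii). Then (i) follows from (8), because $U$ is strictly increasing on $[0,1]$.

If $r>1$, let $V_t=\ell+d\,t\,B(\cdot/t)$. For $t=xt_n$ with $x>0$ fixed, and $|z|=\ell^{1/r+o(1)}$, the behaviour of $B$ at $0$ gives
$$V_t(z)=(1-x+o(1))\,\ell .$$
With $x=1+\eta$, we get $V_t\le0$ for real $|u|\le(\ell/a)^{1/r}$. Since $V_t\le\ell$ on $\mathbb R$, this proves (ii).

For (i), take $x=1-\eta/2$ and $\varrho=\ell^{1/r}/\ln\ell$. By (3) and dominated convergence, on the disc $|z|\le\varrho$,
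$$v\le d\varrho+\mathbb E\min\{a\varrho^r(1+|Z|)^r,\ell\}=o(\ell).$$
Thus $v\le V_t$ on the circle $|z|=\varrho$, and also for real $|u|\ge t$. The maximum principle gives $v\le V_t$ outside the disc, and (i) follows.

Now $t_n^s=o(t_n)$ and $t_n^s=o(\ell)$. So (i) and $v\le\psi_n$ give $M\le\ell-b(1-\eta)^st_n^s$.

Conversely, apply (ii) with $d-\eta$ in place of $d$, and call $t$ the point obtained, so that $V(t)=\ell$. By (7) with $\theta>s$, there is $P=\ln|\Pi|-C\in\mathcal V_\eta$ with $P(u)\le-b|u|^s$. The function $v=V+P(\cdot-t)-bt^s$ satisfies $v(u)\le V(u)-b|u|^s\le\psi_n(u)$. Hence $M\ge\ell-bt^s-C$.

Therefore $\ell-M\sim bt_n^s$. Finally, $\ell-m_n\sim b(\ell/a)^{s/r}$ and $\liminf t_n/(\ell/a)^{1/r}>1$, so $m_n-M\ge ct_n^s$.

**• Case $r\ge1$, $s\ge1$.** By dilation, $M=T_0M_d(\tilde\psi_n)$, where
$$\tilde\psi_n(u)=\min\{aT_0^{r-1}|u|^r,\ bT_0^{s-1}(1-|u|^s)_+\}.$$

If $r=1$, take $d_1+d_2=d$ and use $\alpha=\lambda(a,d_1)$ in both $U$ and $D$. The number $(U+D)(u_1)$ depends continuously on $d_1\in(0,d)$. It is negative as $d_1\to0$, because then $U(1)\to0$. It is positive as $d_1\to d$, because then $D(u_1)\to0$. Choose $d_1$ so that it vanishes, and put $W(z)=(U+D)(u_1z)/u_1$.

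If $r>1$, take $\alpha=0$ and $d_2=d$, and put $W(z)=(D(u_1z)-D(u_1))/u_1$.

In both cases $W\in\mathcal V_d$ is even, concave on $[0,1]$ and zero on $[1,\infty)$. Define $\kappa=\max_{\mathbb R}W$. Outside the gaps, $W$ equals $a|u|$ near $0$ (only when $r=1$), $b(1-|u|)$ near $\pm1$ (only when $s=1$), and $0$ for $|u|\ge1$. So $W\ge\tilde\psi_n$ outside the gaps, and (8) gives $M_d(\tilde\psi_n)\le\kappa$.

Conversely, concavity gives $W\le a|u|$ if $r=1$, and $W\le b(1-|u|)_+$ if $s=1$. Consider
$$v(z)=(1-\eta)W(z)+\eta\ln|\sin(d\,z)|-\eta\ \in\mathcal V_d .$$
On $\mathbb R$ it is at most $W$. It is negative near $0$, near $\pm1$ and outside $[-1,1]$. Hence $v\le\tilde\psi_n$ for large $n$. Letting $\eta\to0$, we obtain $M\sim\kappa T_0$.

It remains to compute $\kappa$. If $r>1$, then $\kappa=-D(u_1)/u_1$. For $s>1$ this equals $d\int_0^1u(1-u^2)^{-1/2}du=d$. For $s=1$, integration by parts gives
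$$\int_0^1\arctan\frac{\lambda u}{\sqrt{1-u^2}}\,du=\frac\pi2-u_1\arccos\lambda,$$
so $\kappa=b(1-\frac2\pi\arccos\lambda)=\frac{2b}\pi\arcsin\lambda$. In both cases $\kappa<\bar b=\lim m_n/T_0$.

If $r=1$, then with the value of $d_1$ chosen above,
$$\kappa=\frac1{u_1}\Big(a\alpha+\int_\alpha^1\big(U'(u)+D'(u)\big)_+du\Big).\tag{10}$$
On the positive gap, $W'$ decreases strictly from $a$ to $-\bar b$. The maximum is therefore reached inside the gap, where $W(u)<\min(au,\bar b(1-u))$. Thus $0<\kappa<a$ if $s>1$, and $0<\kappa<ab/(a+b)$ if $s=1$. These upper bounds are the limits of $m_n/T_0$, which completes the proof. ∎
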